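# Stochastic Minimum-Norm Load Balancing Has Threshold 2 on Replicated Unrelated Machines, and a PTAS on Related Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *stochastic minimum-norm load balancing* (StochNormLB), independent jobs are assigned nonadaptively to $m$ machines so as to minimize the expectation of a monotone, symmetric norm of the loads. We allow any such norm and any explicitly given, finitely supported job-size distributions. The best published approximation factors are $O(\log m/\log\log m)$ on unrelated machines and $O(\log\log m)$ on identical machines.

We show that on unrelated machines, with any number of machine types, $m^{o(1)}$ spare machines per type suffice to achieve $1+\varepsilon$ times the original optimum in randomized polynomial time. Consequently, if every type already has at least this many machines, there is a $(2+\varepsilon)$-approximation that uses no spare machines. The factor 2 is tight: improving it is NP-hard even when every type has $m^{1/4}$ machines. We also obtain a randomized PTAS, with no spare machines or multiplicity assumption, for related machines and for any constant number of mutually unrelated groups of related machines.

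The main tool is that the load distribution of a machine can be certified at all scales at once, up to $1+O(\varepsilon)$ factors and inverse-polynomial additive error, by $\mathrm{poly}(\log\log m)$ linear packing constraints.

**Keywords and phrases** Approximation algorithms, Stochastic load balancing, Symmetric norms, Iterative rounding

## 1 Introduction

An instance of StochNormLB has a set $J$ of $n$ jobs and $m$ machines. Job $j$ has a random size $X_{ij}\ge0$ on machine $i$, whose distribution is listed explicitly, and distinct jobs are independent. We also have a value oracle for a norm $f$ on $\mathbb R^m$ that is permutation invariant and nondecreasing on the nonnegative orthant. Before any size is revealed, we must choose an assignment $\sigma:J\to[m]$. Its cost is the expected $f$-norm of the vector of loads $\sum_{j:\sigma(j)=i}X_{ij}$.

Two machines have the same *type* if every job has the same distribution on both. Machines are *related* if $X_{ij}=X_j/s_i$ for some speeds $s_i$.

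Constant-factor approximations are known for the makespan [13, 7], for $\ell_p$ norms [19], and for $\mathsf{Top}_\ell$ norms [10]. For a general norm, Ibrahimpur and Swamy obtained $O(\log m/\log\log m)$ on unrelated machines [10] and $O(\log\log m)$ on identical machines [12]. See [1] for a recent account of the area.

Small factors have required special distributions [6, 5, 11]. The closest work is that of Ibrahimpur and Swamy [11], who gave a $(2+\varepsilon)$-approximation on unrelated machines and a PTAS on identical machines for deterministic and Poisson jobs. Their reduction uses the fact that one additive parameter determines a Poisson load. We ask how much of this picture survives for arbitrary distributions.

**Our contributions.** Fix $\varepsilon>0$. Below, $\Delta=O_\varepsilon\big(\exp((\ln\ln 16m)^{O(1)})\big)=m^{o(1)}$. The algorithms handle all norms and distributions described above.

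- On any unrelated-machines instance, we achieve $1+\varepsilon$ times the optimum by adding $\Delta$ machines of each type (Theorem 5.1). The number of types is unrestricted.
- If every type has at least $\Delta$ machines, we obtain a $(2+\varepsilon)$-approximation without adding machines (Theorem 5.2). A $(2-\varepsilon)$-approximation is NP-hard even if every type has at least $m^{1/4}$ machines (Theorem 5.3).
- We give a PTAS for any constant number of groups of related machines (Theorem 6.1). This covers related machines, and unrelated machines of constantly many types.

Each algorithm deterministically builds a polynomial-size list of assignments without looking at $f$. The oracle and randomness are used only to choose from the list. We do not claim a constant factor for unrestricted unrelated machines without spares. In particular, Theorem 5.2 is incomparable with the Poisson result of [11], which needs no multiplicity assumption.

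**Our techniques.** We describe a load $Y$ by the function $t\mapsto\mathbf E(Y-t)^+$. Errors add up over machines, so this function is needed to inverse-polynomial accuracy at $\Theta(\log m)$ scales. Effective sizes [13] lose constant factors, and the Poisson approximation of Li and Yuan [17] has constant additive error.

The key observation is that a machine has only $O(\log\log m)$ scales at which its jobs interact significantly. Exceeding a scale through several jobs requires two disjoint groups of jobs to be moderately large. This matters only where the tail drops to about its square, which cannot happen often. At these few scales we combine a multiplicative Poisson approximation with exponential tilting. The result is a family of $m^{o(1)}$ small linear systems that certify every possible machine (Section 3).

Section 4 shows that, apart from constantly many machines, only the sum of these functions over the machines matters. An LP then chooses how many machines use each system. We round it using slots for large jobs, as in [4, 2], and iterative relaxation with geometrically growing budgets, as in [11, 18]. This leaves $m^{o(1)}$ machines' worth of jobs per type, which go to the spares (Section 5). For related machines, we instead pass the leftovers through successively coarser systems until the remaining counts can be guessed (Section 6).

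## 2 Preliminaries

We assume that $\varepsilon$ is below a small absolute constant and that $1/\varepsilon$ is an integer, and we prove guarantees of the form $1+O(\varepsilon)$. Constants in $O(\cdot)$ are absolute, and those in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$. Let $\mathcal T=\{(1+\varepsilon)^k:k\in\mathbb Z\}$. Normalize $f(1,0,\dots,0)=1$, so that $\|y\|_\infty\le f(y)\le\|y\|_1$ for $y\ge0$.

The sum of the $\ell$ largest coordinates of $y\ge0$ is $\mathsf{Top}_\ell(y)=\min_{t\ge0}\big(\ell t+\sum_i(y_i-t)^+\big)$. Since $f$ is a supremum of ordered norms [3],
$$f(y)=\Phi\big((\mathsf{Top}_\ell(y))_\ell\big),\qquad \Phi(T)=\sup_w\sum_\ell w_\ell T_\ell, \tag{1}$$
where $w$ ranges over a set of nonnegative vectors with $\sum_\ell w_\ell\le1$.

For a random variable $Y\ge0$ and $t\ge0$, let $h_Y(t)=\mathbf E(Y-t)^+$. This function is nonincreasing and 1-Lipschitz. Also $h_{Y+Y'}\ge h_Y+h_{Y'}$, and $\Pr[Y>s]\le h_Y(t)/(s-t)$ for $s>t$. Part (a) below is a form of the Hoffmann-Jørgensen inequality [9].

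▶ **Lemma 2.1.** *Let $Y$ be a sum of independent variables in $[0,b]$, let $\rho\ge b+\mathbf EY$, and let $s,s'\ge0$. Then:*

*(a) $h_Y(s+b+s')\le\Pr[Y>s]\,h_Y(s')$;*

*(b) $h_Y(s+s')\le e^{-s'/\rho}h_Y(s)$ and $\mathbf E[((Y-s)^+)^2]\le2\rho\,h_Y(s)$.*

**Proof.** Reveal summands until their total first exceeds $s$. The total is then at most $s+b$, and the unrevealed sum is conditionally stochastically dominated by $Y$. This gives (a), and also $h_Y(s)\le\rho\Pr[Y>s]$. The right derivative of $h_Y$ is $-\Pr[Y>s]$, so the exponential decay follows. The second moment in (b) equals $2\int_s^\infty h_Y$. ◀

By taking limits, $Y$ may include a compound Poisson summand with jumps in $[0,b]$.

**Scaling and truncation.** Let $\nu_j=\min_i\mathbf EX_{ij}$ and $\mathsf{UB}=\sum_j\nu_j$, which we may assume is positive. Then $\mathsf{UB}/m\le\mathsf{OPT}\le\mathsf{UB}$. By trying $O(\log m)$ scalings, we may assume $1/2\le\mathsf{OPT}\le1$.

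The *truncated size* of a job is $X_{ij}\mathbf 1[X_{ij}\le1/\varepsilon]$, and its *exceptional cost* is $c_{ij}=\mathbf E[X_{ij};X_{ij}>1/\varepsilon]$. An assignment with truncated load vector $Y$ and total exceptional cost $c$ costs at most $\mathbf Ef(Y)+c$.

▷ **Claim 2.2.** An optimal assignment has $\mathbf Ef(Y)+c\le\mathsf{OPT}/(1-\varepsilon)$.

**Proof.** The event that no job exceeds $1/\varepsilon$ has probability at least $1-\varepsilon$. Given this event, the sizes are independent and stochastically dominate the truncated sizes. So it contributes at least $(1-\varepsilon)\mathbf Ef(Y)$ to $\mathsf{OPT}$. The event that only job $j$ exceeds $1/\varepsilon$ contributes at least $(1-\varepsilon)c_{\sigma(j)j}$. These events are disjoint. ◁

**Choosing among guesses.** Our algorithms try polynomially many guesses. Each resulting assignment has a cost bound of the form $\mathbf Ef(Y)$ plus a known number, where $0\le f(Y)\le n/\varepsilon$ in scaled units. For the correct guess, we show that this bound is $(1+O(\varepsilon))\mathsf{OPT}$. By Hoeffding's inequality, polynomially many samples estimate all the bounds within $\varepsilon\,\mathsf{UB}/m$ with high probability. We return the assignment with the smallest estimate.

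## 3 Linear certificates for the load of a machine

In this section, $S$ is any finite family of independent, finitely supported variables $X_j\in[0,1/\varepsilon]$. Distributions may repeat. We write $h_S$ for $h_{\sum_{j\in S}X_j}$.

A *packing constraint* has the form $\sum_{j\in S}v(X_j)\le b$, where $v\ge0$ depends only on the distribution of its argument. A family *nearly satisfies* it if the left side is at most $(1+\gamma)b$. Here $\gamma=\gamma(\varepsilon)\le\varepsilon$ is a sufficiently small positive constant.

A *template* consists of packing constraints, including $\sum_j\mathbf EX_j\le1$, a cutoff $t_{\min}$, and numbers $p_0(t)\ge0$ for $t\in\mathcal T$. It defines the *price*
$$p(S,t)=p_0(t)+\sum_{j\in S}p_j(t),\qquad p_j(t)=\begin{cases}\mathbf EX_j&\text{if }t<t_{\min},\\ h_{X_j}(t)&\text{otherwise.}\end{cases}$$
Note that $p_j$ is nonincreasing and $p_j(t)\ge h_{X_j}(t)$.

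▶ **Theorem 3.1.** *There is an absolute constant $A$ with the following property. Let the* accuracy *$K$ be sufficiently large in terms of $\varepsilon$, and let $\lambda=\ln\ln K$. In time $\mathrm{poly}(K)$, we can construct at most $\exp(\lambda^3)$ templates, each with at most $\lambda^3$ constraints, such that:*

*(a) if $S$ nearly satisfies a template, then $h_S((1+6\varepsilon)t)\le p(S,t)$ for all $t\in\mathcal T$;*

*(b) every $S$ with $\sum_j\mathbf EX_j\le1$ satisfies a template for which $p(S,t)\le(1+A\varepsilon)h_S(t)+1/K$ for all $t\in\mathcal T$.*

The linear part of the price accounts for jobs that exceed $t$ on their own. To isolate their interaction, let $W_t=\sum_{j\in S}\min\{X_j,t\}$. By a pointwise comparison,
$$h_S(s)\le\sum_{j\in S}h_{X_j}(t)+h_{W_t}(s),\qquad\text{with equality when }s=t. \tag{2}$$
The next lemma handles one scale. We prove it after deducing the theorem.

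▶ **Lemma 3.2.** *For $0<t\le K^2$, we can construct $\exp(O_\varepsilon(\lambda))$ systems of $O_\varepsilon(\lambda)$ packing constraints, each with a number $p\ge0$, such that:*

*(a) if $S$ nearly satisfies a system, then $h_{W_t}((1+6\varepsilon)t)\le p$;*

*(b) every $S$ with $\mathbf EW_t\le t/\varepsilon$ satisfies a system with $p\le(1+O(\varepsilon))h_{W_t}(t)+1/K$.*

**Proof of Theorem 3.1.** We build a template for a given $S$, and then count the possible descriptions. An additive error $O(1/K)$ suffices, since $K$ can be multiplied by a constant.

Let $\mu=\sum_{j\in S}\mathbf EX_j$, let $\hat\mu$ be the least power of 2 that is at least $\max\{\mu,1/K\}$, and set $t_{\min}=\varepsilon\hat\mu$. For $t<t_{\min}$, set $p_0(t)=0$. Both parts hold at these scales, because $h_S(t)$ lies between $\mu-t$ and $\mu$.

Write $\bar h=h_S+1/K$. Scan the scales $t\ge t_{\min}$ in $\mathcal T$ in increasing order. Make $t$ an *anchor* unless some anchor $t'\le\varepsilon t$ satisfies
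$$\bar h(t')^2\le\varepsilon^2\,t\,\bar h(t). \tag{3}$$

*Anchors.* At an anchor $t$, include the system of Lemma 3.2(b) and let $p_0(t)$ be its number. Parts (a) and (b) at $t$ follow from (2).

Also include the constraint $\sum_jh_{X_j}(t)\le b_t$, where $b_t$ is the least power of 2 that is at least $1/K$ and is valid for $S$. Put $M_t=2b_t+p_0(t)$. Any $S'$ that nearly satisfies the template has $h_{S'}(2t)\le M_t$. Moreover, $M_t=O(\bar h(t))$.

*Other scales.* Let $p_0(t)$ be the minimum of $M_{t'}^2/(\varepsilon t)$ over anchors $t'\le\varepsilon t$. For $S'$ as above, Lemma 2.1(a) with $b=t$ and $s=s'=3\varepsilon t$ gives
$$h_{W_t}((1+6\varepsilon)t)\le h_{S'}(2\varepsilon t)^2/(\varepsilon t)\le p_0(t).$$
Together with (2), this proves (a). By (3), $p_0(t)=O(\varepsilon)\bar h(t)$, which proves (b).

*Counting.* The first anchor satisfies (3) for every $t\ge K^2$. So all anchors lie in $[\varepsilon/K,K^2]$, where $u(t):=\bar h(t)/t\ge K^{-3}$. We have $u(t)\le1/2$ once $t\ge4\hat\mu$. If $t'\le\varepsilon t$ are both anchors, then the failure of (3) gives $u(t)<u(t')^2$. Hence there are $O_\varepsilon(\lambda)$ anchors.

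Each anchor has $\exp(O_\varepsilon(\lambda))$ choices of position and data. We enumerate all descriptions for which $p_0$ is defined at every scale. There are $\exp(O_\varepsilon(\lambda^2))$ of them, each with $O_\varepsilon(\lambda^2)$ constraints, and the proof of (a) applies to each. ◀

Some coefficients and prices below are irrational. We round coefficients down by a factor at most $1+\gamma/3$, round prices up by at most $1/K$, and then rename $\gamma/3$ as $\gamma$. This preserves the theorem.

### Proof of Lemma 3.2

Scale so that $t=1$, and put $V_j=\min\{X_j,1\}$ and $W=\sum_jV_j$. It suffices to achieve additive error $O_\varepsilon(\kappa)$, where $\kappa=K^{-4}$. Define
$$C=\lceil(10/\varepsilon)\ln(2/\varepsilon)\rceil,\qquad \delta_s=\frac{\varepsilon^{s+2}}{16(C+3)}\quad(1\le s\le1/\varepsilon+1).$$
Let $\mathcal A$ be the set of multiples of $\delta_{1/\varepsilon+1}$ in $(0,1]$. We first treat large and small values separately.

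▶ **Lemma 3.3.** *Consider sums $U=\sum_jU_j$ of independent variables in $\mathcal A\cup\{0\}$ with $\Pr[U_j=0]\ge\varepsilon$. There are $\exp(O_\varepsilon(\lambda))$ systems of $O_\varepsilon(1)$ packing constraints with the properties below. Each comes with a variable $\tilde U$ of mean at most $2/\varepsilon$, which is an independent sum of $[0,1]$-variables and a compound Poisson variable with jumps in $\mathcal A$.*

*(a) If a family nearly satisfies a system, then $\mathbf E\phi(U)\le\mathbf E\phi(\tilde U)$ for every nondecreasing convex $\phi$.*

*(b) Every family with $\mathbf EU\le1/\varepsilon$ satisfies a system for which $\mathbf E\phi(\tilde U)\le(1+\varepsilon)\mathbf E\phi(U)+O_\varepsilon(\kappa)$, for every $\phi$ with values in $[0,C]$ that vanishes beyond $C+2$.*

**Proof.** Let $k=(C+2)/\min\mathcal A$. We choose a large constant $r$, then $\gamma$ small, then $K$ large. Put $q_j(a)=\Pr[U_j=a]$ and $q_j=\sum_aq_j(a)$. A hat denotes rounding up to the set $\{\kappa(1+\gamma)^i:i\ge0\}$. Note that $\sum_a\hat q_j(a)<1$.

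Given a family as in (b), let $w(a)$ be the $r$-th largest $\hat q_j(a)$, or $\kappa$ if there are fewer than $r$ jobs. Call any job *special* if $\hat q_j(a)>w(a)$ for some $a$, and *ordinary* otherwise. The family has fewer than $r|\mathcal A|$ special jobs.

Record $w$, the multiset of vectors $\hat q_j(\cdot)$ of the special jobs, and the numbers $\hat\mu(a)$, where $\mu(a)=\sum_{j\text{ ordinary}}q_j(a)$. The constraints are:

- each recorded vector occurs at most as often as recorded;
- no other special job occurs;
- $\sum_{j\text{ ordinary}}q_j(a)\le\hat\mu(a)$ for every $a$.

Let $\tilde U$ be the independent sum of variables with the recorded laws and a compound Poisson variable with rates $(1+\gamma)\hat\mu(a)$. Its mean is at most $2/\varepsilon$. We enumerate all records with this property; there are $(\ln K)^{O_\varepsilon(1)}$ of them.

(a) Since $\gamma<1/(r|\mathcal A|)$, the counting constraints hold exactly. Replace each ordinary job by the sum of a $\mathsf{Pois}(1)$ number of independent copies. This cannot decrease a convex expectation, because that expectation is convex in the number of copies. Raising probabilities and rates, and adding the missing special jobs, then gives $\tilde U$.

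(b) Call each nonzero summand or jump an *item*. Only outcomes with at most $k$ items matter. Let $U^\circ$ be the unrounded model: special jobs have their true laws, and an ordinary job $j$ emits $\mathsf{Pois}(q_j(a))$ items of value $a$.

In $\tilde U$, parameters rounded to $\kappa$ produce an item with probability $O_\varepsilon(\kappa)$. Every other relevant outcome is at most $(1+\gamma)^{2k}$ times as likely as in $U^\circ$. It remains to compare $U^\circ$ with $U$.

Let $o_j(a)=q_j(a)/(1-q_j)$. Then
$$\mathbf E\phi(U)=\Pr[U=0]\sum_{l\le k}\frac1{l!}\sum_{a\in\mathcal A^l}\phi(a_1+\dots+a_l)\sum_{j_1,\dots,j_l\text{ distinct}}\ \prod_{s}o_{j_s}(a_s).$$
The formula for $U^\circ$ differs in three ways.

First, ordinary jobs have the smaller weights $q_j(a)$.

Second, the prefactor is $\Pr[U^\circ=0]$. We have $\sum_jq_j\le1/(\varepsilon\min\mathcal A)$, and each ordinary job has $q_j\le|\mathcal A|\kappa+2\sum_{j'}q_{j'}/r$. So the ratio of the prefactors is at most $\exp(\sum_{j\text{ ordinary}}q_j^2)$, which we can make arbitrarily close to 1.

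Third, ordinary jobs may repeat. Consider tuples with $j_s=j_{s'}$ for given positions $s\ne s'$.

- Suppose $w(a_s)>\kappa$, and fix all entries except $j_s$. The repeated entry has weight at most $w(a_s)$, while at least $r-k$ unused jobs have weight at least $w(a_s)/2$. So, over all $s,s'$, these tuples contribute at most $\frac{2k^2}{r-k}\mathbf E\phi(U^\circ)$.
- Suppose $w(a_s)=\kappa$. Then an ordinary job emits two items, one of which has rate at most $\kappa$. This has probability at most $|\mathcal A|\kappa\sum_jq_j=O_\varepsilon(\kappa)$.

Combining these estimates proves (b). ◀

▶ **Lemma 3.4.** *Consider sums $Z=\sum_jZ_j$ of independent variables in $[0,\delta_1]$. There are $\exp(O_\varepsilon(\lambda))$ systems of $O_\varepsilon(\lambda)$ packing constraints, each with a function $\psi$, such that:*

*(a) if a family nearly satisfies a system, then $\Pr[Z\ge y]\le\psi(y)$ for all $y$;*

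*(b) every family satisfies a system with $\psi(y+\varepsilon)\le(1+3\varepsilon)\Pr[Z\ge y]+\kappa$ for all $y\le C+2$.*

**Proof.** Let $\Lambda(\vartheta)=\sum_j\ln\mathbf Ee^{\vartheta Z_j}$. Take a geometric grid of ratio $1+\gamma$ from $\vartheta_{\min}=\varepsilon/(C+3)$ to the first $\vartheta_{\max}\ge(2/\varepsilon)\ln(1/\kappa)$.

At each grid point with $\Lambda(\vartheta)/\vartheta\le C+3$, round this ratio up to a multiple $\beta_\vartheta$ of $\gamma$, and impose $\Lambda(\vartheta)\le\vartheta\beta_\vartheta$. Let $\psi(y)$ be the minimum of 1 and the numbers $\exp(\vartheta((1+\gamma)\beta_\vartheta-y))$. The counts are as claimed, and (a) is the Chernoff bound.

For (b), assume $y>0$, and put $w=y+\varepsilon/4$ and $x=y+\varepsilon/2$. For small $\gamma$, we have $(1+\gamma)\beta_\vartheta\le\Lambda(\vartheta)/\vartheta+\varepsilon/4$. By convexity, $\Lambda(\vartheta)/\vartheta$ is nondecreasing and at most $\Lambda'(\vartheta)$.

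If $\mathbf EZ\ge w$, then $\mathrm{Var}\,Z\le\delta_1\mathbf EZ$ and Chebyshev's inequality give $\Pr[Z\ge y]\ge1-\varepsilon$. If $\Lambda'(\vartheta_{\max})\le w$, then $\psi(y+\varepsilon)\le e^{-\vartheta_{\max}\varepsilon/2}\le\kappa$.

Otherwise, $\Lambda'(\vartheta)=w$ for some $\vartheta\in(0,\vartheta_{\max})$. Under the measure tilted by $e^{\vartheta Z}$, the summands remain independent, and $Z$ has mean $w$ and variance at most $\delta_1w$. So it lies in $[y,x]$ with tilted probability at least $1-\varepsilon$. With $\beta=\Lambda(\vartheta)/\vartheta\le w$, this gives
$$\Pr[Z\ge y]\ge(1-\varepsilon)e^{-\vartheta(x-\beta)}.$$
If $\vartheta<\vartheta_{\min}$, the right side is at least $(1-\varepsilon)e^{-\varepsilon}$, and we are done. If not, take a grid point $\vartheta'\in[\vartheta/(1+\gamma),\vartheta]$. Then
$$\psi(y+\varepsilon)\le e^{-\vartheta'(x-\beta+\varepsilon/4)}\le e^{-\vartheta(x-\beta)}.\qquad◀$$

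**Separating large and small values.** For each $s\in[1/\varepsilon]$, define $U_j$ and $Z_j$ as follows.

- If $V_j\le\delta_s$, set $U_j=0$ and $Z_j=V_j\mathbf 1[V_j\le\delta_{s+1}]$.
- If $V_j>\delta_s$, let $U_j$ be $V_j$ rounded down to a multiple of $\delta_{s+1}$, and independently reset it to 0 with probability $\varepsilon$. Draw $Z_j$ afresh from its conditional law in the first case, or set $Z_j=0$ if that case is impossible.

Then $U_j$ and $Z_j$ are independent, and $U_j+Z_j\le(1+\varepsilon)V_j$. Also $\mathbf E[U_j+Z_j\mid V_j]\ge(1-\varepsilon)^2V_j$ unless $V_j\in(\delta_{s+1},\delta_s]$, which happens for at most one $s$. Let $R_s=\sum_j(U_j+Z_j)$. Jensen's inequality and the pointwise bound give
$$(1-\varepsilon)^3h_W(1+6\varepsilon)\le\varepsilon\sum_sh_{R_s}(1+2\varepsilon),\qquad h_{R_s}(1+\varepsilon)\le(1+\varepsilon)h_W(1). \tag{4}$$

A system for Lemma 3.2 consists of $\mathbf EW\le1/\varepsilon$ and, for each $s$, one system from each of Lemmas 3.3 and 3.4. Its number is $p=(1-\varepsilon)^{-3}\varepsilon\sum_sp^{(s)}$, where
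$$p^{(s)}=\frac1{1-\varepsilon}\int_0^C\mathbf E\,\psi(1+2\varepsilon+x-\tilde U)\,dx.$$

For a family that nearly satisfies the system, the independent sum $R=\tilde U+Z$ has mean at most $4/\varepsilon$. So Lemma 2.1(b) gives, for $y\ge0$,
$$\mathbf E[R-y;\,R>y+C]\le2h_R(y+C/2)\le\varepsilon h_R(y). \tag{5}$$
Lemma 3.3(a), inequality (5), and Lemma 3.4(a) now give $h_{R_s}(1+2\varepsilon)\le h_R(1+2\varepsilon)\le p^{(s)}$. By (4), part (a) follows.

For (b), choose the systems from parts (b) of the two lemmas. Lemma 3.4(b) gives $p^{(s)}\le(1+O(\varepsilon))h_R(1+\varepsilon)+O_\varepsilon(\kappa)$. Apply (5), and then Lemma 3.3(b) with
$$\phi(u)=\mathbf E\big[(u+Z-1-\varepsilon)^+;\ u+Z\le1+\varepsilon+C\big].$$
We obtain $p^{(s)}\le(1+O(\varepsilon))h_{R_s}(1+\varepsilon)+O_\varepsilon(\kappa)$, and (4) completes the proof. ◀

## 4 Comparing random load vectors

Expected $\mathsf{Top}_\ell$ norms control expected symmetric norms up to a constant factor [10]. To lose only $1+O(\varepsilon)$, we track a few coordinates individually.

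Let $Y$ and $Y'$ be random vectors of the same dimension, each with independent coordinates. Suppose that every coordinate has mean at most 2 and is a sum of independent variables in $[0,1/\varepsilon]$. Write $h_i=h_{Y_i}$, $h_i'=h_{Y_i'}$, and $H=\sum_ih_i$.

▶ **Theorem 4.1.** *Let $L\ge6\varepsilon^{-4}$, and let $\theta$ be the least $t\ge0$ with $H(t)\le L$. Let $I$ be a set of coordinates, and let $\zeta_I$ and $\zeta_i$ ($i\notin I$) be nonnegative numbers with sum $\zeta\le1$. Suppose that, for all $t\ge0$:*

*(i) $h_i'(t)\le h_i(t)+\zeta_i$ for $i\notin I$;*

*(ii) $\sum_{i\in I}h_i'(t)\le\sum_{i\in I}h_i(t)+\varepsilon H(t)\mathbf 1[t<\theta]+\zeta_I$;*

*(iii) $h_i(\theta),h_i'(\theta)\le10L^{-8}$ for $i\in I$.*

*Then $\mathbf Ef(Y')\le(1+O(\varepsilon))\mathbf Ef(Y)+O(\varepsilon+\zeta)$.*

Let $W=(Y-\theta)^+$ and $W'=(Y'-\theta)^+$, coordinatewise. We first show that only these overshoots need to be treated as random. Put $D=\varepsilon^{-4}$ and $Q_\ell=\min_{t\ge0}(\ell t+H(t))$. With $\Phi$ from (1), define
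$$\Psi(w)=\Phi(T(w)),\qquad T_\ell(w)=\begin{cases}Q_\ell&\text{if }Q_\ell\ge D,\\ \ell\theta+\mathsf{Top}_\ell(w)&\text{otherwise.}\end{cases}$$
The function $\Psi$ is symmetric, convex, nondecreasing, and 1-Lipschitz in $\ell_1$.

▶ **Lemma 4.2.** *$\mathbf Ef(Y')\le(1+O(\varepsilon))\mathbf E\Psi(W')$ and $\mathbf E\Psi(W)\le(1+O(\varepsilon))\mathbf Ef(Y)$.*

**Proof.** Let $F(t)=\sum_i(Y_i-t)^+$. Lemma 2.1(b) gives $\mathrm{Var}\,F(t)\le3H(t)/\varepsilon$. Consider $t=0$, $t=\infty$, and the points where $H(t)+D=D(1+\varepsilon)^k$ for an integer $k\ge1$. Over these points, the variances of $F(t)/(H(t)+D)$ sum to $O(\varepsilon^{-2}/D)=O(\varepsilon^2)$. By monotonicity between the points, there is a variable $\xi\ge0$ with $\mathbf E\xi=O(\varepsilon)$ and
$$|F(t)-H(t)|\le\xi\,(H(t)+D)\quad\text{for all }t\ge0.$$
We have $\sum_ih_i'\le(1+\varepsilon)H+1$. So the same argument for $Y'$ gives $F'\le H+\xi'(H+D)$, with $\xi'\ge0$ and $\mathbf E\xi'=O(\varepsilon)$.

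If $Q_\ell\ge D$, it follows that $\mathsf{Top}_\ell(Y')\le(1+2\xi')Q_\ell$ and $\mathsf{Top}_\ell(Y)\ge(1-2\xi)Q_\ell$.

Now let $Q_\ell<D$. We always have $\mathsf{Top}_\ell(Y')\le T_\ell(W')$. We claim that $T_\ell(W)\le\mathsf{Top}_\ell(Y)+2\xi\ell\theta$. This is clear if $\theta=0$ or $\xi\ge1/2$. Otherwise $H(\theta)=L$, and
$$F(\theta)\ge(L-D)/2>2D>\mathsf{Top}_\ell(Y).$$
So more than $\ell$ coordinates exceed $\theta$, and $T_\ell(W)=\mathsf{Top}_\ell(Y)$.

Since $\Phi$ is monotone and sublinear, $f(Y')\le\Psi(W')+2\xi'\Psi(0)$ and $\Psi(W)\le f(Y)+2\xi\Psi(0)$. Take expectations, and use that $\Psi(0)$ is the minimum of $\Psi$. ◀

Obtain $\overline W$ from $W$ by giving each coordinate in $I$ the average of the laws of the coordinates in $I$, keeping all coordinates independent. Define $\overline W'$ likewise.

▶ **Lemma 4.3.** *$|\mathbf E\Psi(W)-\mathbf E\Psi(\overline W)|=O(L^{-1/2})$, and the same holds for $W'$.*

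**Proof.** We use only properties shared by $W$ and $W'$. Keep the coordinates outside $I$ equal. Let $N(s)$ and $\overline N(s)$ count the coordinates in $I$ that exceed $s$ in the two vectors. Sorting these coordinates gives
$$|\Psi(W)-\Psi(\overline W)|\le\int_0^\infty|N(s)-\overline N(s)|\,ds.$$
The two counts have the same mean, which is at most $2L/s$, and their variances are at most this mean. Under any coupling, the range $s\le L^{-2}$ therefore contributes $O(L^{-1/2})$ in expectation.

For $i\in I$, let $q_i=\Pr[W_i>L^{-2}]$. Then $q_i\le10L^{-6}$ and $\sum_iq_i\le2L^3$. By Le Cam's inequality [15], the multiset of these coordinates that exceed $L^{-2}$ is within total variation $\sum_iq_i^2=O(L^{-3})$ of the Poisson process with the same intensity. The averaged vector has the same intensity and obeys the same bound.

So we can couple the vectors to make these multisets agree except with probability $O(L^{-3})$. Both vectors have $\ell_1$ norms with second moment $O(L^2)$, by Lemma 2.1(b). By Cauchy–Schwarz, the range $s>L^{-2}$ contributes $O(L\cdot L^{-3/2})$. ◀

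**Proof of Theorem 4.1.** As a function of one coordinate $x\ge0$, $\Psi$ is a constant plus a mixture of functions $(x-s)^+$ of total weight at most 1. Also $h_{W_i}(s)=h_i(\theta+s)$. Replacing coordinates one at a time and using (i) and (ii), we get $\mathbf E\Psi(\overline W')\le\mathbf E\Psi(\overline W)+\zeta$. Now apply Lemmas 4.2 and 4.3. ◀

## 5 A tight $(2+\varepsilon)$-approximation on replicated unrelated machines

▶ **Theorem 5.1.** *For every fixed $\varepsilon>0$, there is $\Delta=O_\varepsilon\big(\exp((\ln\ln16m)^{O(1)})\big)$ with the following property. Add $\Delta$ machines of each type to an unrelated-machines instance, and let $f$ be a monotone, symmetric norm on the enlarged machine set. Let $\mathsf{OPT}$ be the optimum using only the original machines. In polynomial time, we can find with high probability an assignment to the enlarged set of cost at most $(1+\varepsilon)\mathsf{OPT}$.*

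▶ **Theorem 5.2.** *StochNormLB has a randomized $(2+2\varepsilon)$-approximation on unrelated machines when every type has at least $\Delta$ machines.*

▶ **Theorem 5.3.** *Approximating StochNormLB within any constant below 2 is NP-hard, even when every type has at least $m^{1/4}$ machines and every distribution has at most two values.*

Theorem 5.2 follows from Theorem 5.1. Extend $f$ to longer vectors by applying it to the $m$ largest absolute coordinates. Then merge the spares of each type into distinct original machines of that type. The resulting load vector is a sum of two vectors, each of norm at most that of the extended load vector.

We now prove Theorem 5.1. Most of the setup is reused in Section 6.

**Guessing.** Fix an optimal assignment with job sets $S_i$, truncated loads $Y_i$, and exceptional costs $c_i$. Thus $\mathbf EY_i\le1$ and $\sum_ic_i\le2$. Let $L$ be a sufficiently large constant depending on $\varepsilon$, and define $h_i,H,\theta$ as in Section 4. Set
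$$\eta=L^{-8},\qquad K_0=L^{10},\qquad K=(mL)^{10}.$$
Call machine $i$ *heavy* if $h_i(\theta)+c_i>\eta$, and *light* otherwise. There are at most $2L^9$ heavy machines. Define the nonincreasing, right-continuous function
$$G(t)=\sum_{i\text{ light}}h_i(t)+\varepsilon H(t)\mathbf 1[t<\theta].$$
Let $G_k=\varepsilon(1+\varepsilon)^{k-1}$ for $k=1,2,\dots$, stopping once $G_k\ge2m$. Let $t_k$ be the least $t\ge0$ with $G(t)\le G_k$. Write $\hat t$ for the least element of $\mathcal T$ that is at least $\max\{t,1/K\}$.

We guess the heavy machines, $\hat\theta$, and all $\hat t_k$. We also guess $b$, the total exceptional cost of the light machines rounded up to a multiple of $\varepsilon$. Lemma 2.1(b) gives $\theta,t_k\le K$. Thus $(\hat t_k)$ is a monotone sequence of length $O_\varepsilon(\log K)$ over $O_\varepsilon(\log K)$ values, and there are polynomially many guesses.

**Systems.** For each heavy machine, we guess a template of accuracy $K_0$ that satisfies Theorem 3.1(b) for $S_i$. We add upper bounds on $\sum_jc_{ij}$, and on $\sum_jp_j(t)$ for each $t\in\mathcal T\cap[1/K_0,K_0]$. Each bound is the guessed value on $S_i$, rounded up to a multiple of $1/K_0$.

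For light machines, let $\theta'\le\theta$ and $1/K'\le\eta'\le\eta$. A *$(K',\theta',\eta')$-system* is a template of accuracy $K'$ with $p_0(\hat\theta)\le3\eta$, together with the constraint
$$\sum_j\big(p_j(\hat\theta')+c_{ij}\big)\le3\eta'. \tag{6}$$
If $h_i(\theta')+c_i\le\eta'$, then the template of Theorem 3.1(b) gives such a system satisfied by $S_i$. Any set that nearly satisfies such a system has mean at most 2 and price at most $7\eta$ at $\hat\theta$. In this section we use $(K,\theta,\eta)$-systems.

▶ **Lemma 5.4.** *Suppose the guesses are correct. Assign disjoint job sets $S_i'$ to at most $\varepsilon K$ machines, so that each heavy machine nearly satisfies its system. Suppose that, over the other machines:*

*(a) each nonempty set nearly satisfies some $(K',\theta',\eta')$-system;*

*(b) $\sum_ih_{S_i'}((1+6\varepsilon)\hat t_k)\le(1+O(\varepsilon))G_k$ for every $k$;*

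*(c) the total exceptional cost is at most $b+O(\varepsilon)$.*

*Then the expected norm of the truncated loads, plus the exceptional cost, is at most $(1+O(\varepsilon))\mathsf{OPT}$.*

**Proof.** Let $Y'$ be the new truncated load vector divided by a sufficiently large factor $\beta=1+O(\varepsilon)$. Pad $Y$ with zeros, and let $I$ be the set of non-heavy machines. We verify the hypotheses of Theorem 4.1.

We have $(1+6\varepsilon)\hat t\le\beta t+2/K$. So (a), Theorem 3.1(a), and the Lipschitz property give (iii).

Given $t$, take the least $k$ with $G(t)\le G_k$. Then $t\ge t_k$ and $G_k\le(1+\varepsilon)G(t)+\varepsilon$. So (b) gives (ii) with $\zeta_I=O(\varepsilon)$.

For a heavy machine and $t\in\mathcal T\cap[1/K_0,K_0]$, the added constraints give
$$h_{S_i'}((1+6\varepsilon)t)\le(1+O(\varepsilon))h_i(t)+O(1/K_0).$$
Rounding an arbitrary $t\le K_0/2$ up to this grid gives (i) with $\zeta_i=O(1/K_0)$. Lemma 2.1(b) handles larger $t$. These errors sum to $O(1/L)$.

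Theorem 4.1 now gives $\mathbf Ef(Y')\le(1+O(\varepsilon))\mathbf Ef(Y)+O(\varepsilon)$. The total exceptional cost is at most $\sum_ic_i+O(\varepsilon)$. Claim 2.2 and $\mathsf{OPT}\ge1/2$ finish the proof. ◀

**Patterns.** Fix a type and a system. Forbid every job that violates a constraint on its own, drop the constraints with right side 0, and scale the remaining $d$ constraints to have right side 1.

A job is *large* if one of its coefficients exceeds $\gamma/(8d)$, and *small* otherwise. A satisfying set has at most $M=8d^2/\gamma$ large jobs. The *shape* of a large job is its coefficient vector rounded down to multiples of $\gamma/(2M)$.

A *pattern* $\pi$ is a system together with a multiset of at most $M$ shapes. Its polytope $P_\pi$ consists of the vectors $x\in[0,1]^J$ such that:

- $x$ vanishes on forbidden jobs;
- the mass on large jobs of each shape equals the multiplicity of that shape;
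- in every constraint, the listed shapes and the small jobs together contribute at most 1.

Every satisfying set lies in some $P_\pi$, and every point of $P_\pi$ satisfies each constraint within a factor $1+\gamma/2$. Templates of accuracy $K'$ give $\exp((\ln\ln K')^{O(1)})$ patterns per type for light machines. We guess the pattern $\pi_i$ of each heavy machine, for which there are $O_\varepsilon(1)$ choices.

**LP relaxation.** A *class* $\alpha$ is a type together with a pattern $\pi$ of a $(K,\theta,\eta)$-system. It has a machine count $z_\alpha\ge0$ and a job vector $x_\alpha\in z_\alpha P_\pi$. Each heavy machine has a vector $x_i\in P_{\pi_i}$. Writing $c^\alpha$ and $p^\alpha$ for the costs and prices of the class, we require
$$\sum_\alpha x_{\alpha j}+\sum_{i\text{ heavy}}x_{ij}=1\qquad\text{for every job }j, \tag{7}$$
$$\sum_{\alpha\text{ of type }\tau}z_\alpha\le\#\{\text{original light machines of type }\tau\}\qquad\text{for every }\tau, \tag{8}$$
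$$\sum_{\alpha,j}c_j^\alpha x_{\alpha j}\le b, \tag{9}$$
$$\sum_\alpha\Big(z_\alpha p_0^\alpha(\hat t_k)+\sum_jx_{\alpha j}p_j^\alpha(\hat t_k)\Big)\le(1+(A+1)\varepsilon)G_k\qquad\text{for every }k. \tag{10}$$
For correct guesses, the optimal assignment gives a feasible solution, by Theorem 3.1(b) and $m/K\le\varepsilon^2$.

**Rounding algorithm.** We use the following lemma, whose proof comes after the analysis.

▶ **Lemma 5.5.** *Let $y$ fractionally assign every job to nodes along the edges of a bipartite graph. Each node is either* hard, *with integral total mass, or* soft. *A soft node $v$ has $d_v\ge1$ nonnegative linear functions of its edges. Let $g_0,g_1,\dots$ be nonnegative linear functions of all the edges. We can efficiently find an integral assignment in the support of $y$ such that:*

*(a) every hard node keeps its total;*

*(b) at each soft node $v$, after removing at most $4d_v$ identified* surplus *jobs, no function of $v$ exceeds its value at $y$;*

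*(c) each $g_k$ increases by at most its total coefficient on a set consisting of at most two edges per hard node and at most $4(k+1)$ further edges.*

For each class with $z_\alpha>0$, open $\lfloor z_\alpha\rfloor$ original machines, each with vector $x_\alpha/z_\alpha$. If $z_\alpha$ is fractional, divide the remainder into $1/\varepsilon$ equal *fragments*. Each fragment has a weight $\omega\le\varepsilon$ and the vector $\omega x_\alpha/z_\alpha$. Route these vectors to the following nodes.

- Each opened or heavy machine has a soft node for its small jobs, carrying its $d$ constraints.
- Each heavy machine has a hard node for each of its shapes.
- The opened machines of a class share one soft node per shape, whose single function counts jobs.
- Each fragment is one soft node, carrying its $d$ constraints.

Let $g_0$ have coefficients $c_j^\alpha$, and let $g_k$ have coefficients $p_j^\alpha(\hat t_k)$ for $k\ge1$. On edges to heavy machines these coefficients are zero. Apply Lemma 5.5.

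Each opened or heavy machine keeps all of its small jobs. Each surplus job of a shape node or fragment gets its own spare machine. The remaining jobs of a fragment share one spare. The remaining jobs of a shape node are distributed among its machines according to the multiplicity in the pattern.

**Analysis.** Small jobs add at most $4d\cdot\gamma/(8d)=\gamma/2$ to a constraint, and rounding to shapes hides at most $\gamma/2$. Thus every opened or heavy machine nearly satisfies its system. So does every spare in use.

▷ **Claim 5.6.** Any $4(k+1)$ edges have total $g_k$-coefficient at most $\varepsilon G_k$ if $k\ge1$, and at most $\varepsilon$ if $k=0$.

**Proof.** If $k=0$ or $t_k\ge\theta$, the coefficients are at most $3\eta$ by (6), and we use $G_k\ge\varepsilon^2k$. If $t_k<\theta$, the coefficients are at most 1, while $G_k\ge\varepsilon H(t_k)\ge\varepsilon L$ and $k=O(\varepsilon^{-1}\ln(G_k/\varepsilon))$. The claim follows for large $L$. ◁

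**Proof of Theorem 5.1.** Each class uses at most $(1+4d)/\varepsilon+4M$ spares. Multiplying by the number of patterns gives the bound $\Delta$, and the total number of machines is at most $\varepsilon K$.

Let $S$ be the set retained by a fragment of weight $\omega$, and let $r=\lfloor1/\omega\rfloor$. The union of $r$ independent copies of $S$ nearly satisfies the template. By Theorem 3.1(a) and the superadditivity of $h$,
$$h_S((1+6\varepsilon)t)\le\frac{p_0(t)}r+\sum_{j\in S}p_j(t)\le\frac{\omega\,p_0(t)}{1-\varepsilon}+\sum_{j\in S}p_j(t).$$
A job alone on a spare contributes at most $p_j(t)$, and an opened machine contributes at most its price.

Summing at $t=\hat t_k$, and using (10) and Claim 5.6, gives condition (b) of Lemma 5.4. Condition (c) follows from (9) and Claim 5.6, and condition (a) was checked above. ◀

### Proof of Lemma 5.5

We modify $y$, freezing edges once they become integral. We preserve the totals at jobs and hard nodes, and the values of all functions that have not been *released*.

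Let $F$ be the set of fractional edges, and let $n_h$ be the number of hard nodes that meet $F$. Every job or hard node that meets $F$ meets it at least twice. So $e:=|F|-2n_h$ is at least the number of fractional edges at soft nodes.

Release the functions of a soft node $v$ when it has at most $4d_v$ fractional edges. If $g_0,\dots,g_k$ are the unreleased global functions and $e\le4(k+1)$, release $g_k$. Only edges that are fractional at the time of release can later increase a function. This gives (b) and (c).

Suppose that $F\ne\emptyset$ and nothing can be released. If $e>0$, the number of preserved equations involving $F$ is less than
$$|F|/2+n_h+e/4+e/4=|F|.$$
So some nonzero direction preserves them all. If $e=0$, only job and hard-node equations remain. The graph $F$ then has minimum degree at least 2, and an even cycle gives such a direction. In both cases, we move until another edge becomes integral. ◀

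### Proof of Theorem 5.3

We adapt the reduction from 3-dimensional matching in [16]. Take three equal-size sets $A_1,A_2,A_3$ and $r$ triples that cover every element. Let $N$ be a parameter, let $q=\varepsilon^2/(2rN)$, and let $V=\lceil1/(\varepsilon q^2)\rceil$. A *burst* is an independent variable that equals $1/\varepsilon$ with probability $q$, and 0 otherwise.

Create $N$ identical machines for each triple, and the following jobs.

- An element of $A_1$ that lies in $d$ triples has $dN-1$ jobs, each of size 1 plus a burst.
- An element of $A_2$ has one job of size 1.
- An element of $A_3$ has one job whose size is a burst.

Take $2V$ disjoint copies of this construction. A job has the stated size on the machines of its copy whose triple contains its element, and size $2/\varepsilon$ elsewhere. Then $m=2VrN=O(r^3N^3/\varepsilon^5)$, so a suitable $N=\Theta(r^3/\varepsilon^5)$ gives $N\ge m^{1/4}$. The norm is
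$$f=\max\{\mathsf{Top}_V/V,\ \varepsilon\,\mathsf{Top}_1\}.$$

Suppose a perfect matching exists. Put the $A_2$-job and the $A_3$-job of each matched triple on one of its machines, and put one $A_1$-job on every other machine. Each load is 1 plus a burst, so the cost is at most $1+\varepsilon+mq/(\varepsilon V)=1+2\varepsilon$.

Now suppose no perfect matching exists. Using a size $2/\varepsilon$ costs at least 2, so assume that none is used. In every copy, some machine receives two unit parts or two bursts. Otherwise the $A_1$-jobs would sit alone and leave one free machine per element of $A_1$, and the triples of these machines would form a perfect matching.

Hence either $V$ machines have two unit parts, or $V$ machines have two bursts. In the first case the norm is always at least 2. In the second, it is at least 2 with probability at least $1-e^{-Vq^2}\ge1-\varepsilon$. The gap $2(1-\varepsilon)/(1+2\varepsilon)$ tends to 2 as $\varepsilon\to0$. ◀

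## 6 A PTAS on related machines

We now assume that the machines form $q$ groups, and that $X_{ij}$ is distributed as $X_j^{(g)}/s_i$ when $i$ is in group $g$. The speeds are arbitrary, and the distributions for different groups need not be related.

▶ **Theorem 6.1.** *For every fixed $q$, StochNormLB on $q$ groups of related machines has a randomized PTAS.*

Spares were needed in Section 5 for fractional machine counts and for surplus large jobs. Both affect few machines, and a small number of machines can tolerate templates of low accuracy. There are far fewer such templates, so the argument can be repeated.

Rescale so that the fastest speed in each group is 1, and round speeds down to powers of $1+\varepsilon$. This loses a factor $1+\varepsilon$. A type is now a group together with a speed, and $\nu_j\le s_i\mathbf EX_{ij}$ for all $i,j$. We keep the guesses of Section 5, with $L$ also large in terms of $q$.

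We may *dump* a job, which means sending it to a machine attaining $\nu_j$. By the triangle inequality, this adds at most $\nu_j$ to the cost.

**Levels.** Let $L_r=L^{2^r}$, $K_r=L_r^{10}$, and $\eta_r=L_r^{-8}$. Let $R\ge1$ be the least index with $L_R\ge m$. Let $\theta_r$ be the least $t\ge0$ with $H(t)\le L_r$, so that $\theta=\theta_0\ge\theta_1\ge\cdots$. We guess the monotone sequence $(\hat\theta_r)$.

The *level* of machine $i$ in the optimum is the least $r<R$ with $h_i(\theta_r)+c_i>\eta_r$, or $R$ if there is none. Level 0 consists of the heavy machines, and level $r$ has at most $2L_r^9$ machines.

For $r\ge1$, a *level-$r$ pattern* is a pattern of a $(K_r,\theta_{r-1},\eta_{r-1})$-system. For each $1\le s\le r$, the job set of a level-$r$ machine lies in the polytope of a level-$s$ pattern whose prices satisfy Theorem 3.1(b).

A type is *$r$-fast* if its speed is at least $1/K_r$. A *level-$r$ class* consists of an $r$-fast type and one level-$s$ pattern for each $s\in[r]$ such that the type is $s$-fast.

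There are $O(q\varepsilon^{-1}\ln K_r)$ types that are $r$-fast, and $r=O(\ln\ln K_r)$. So for large $L$, both the number of level-$r$ classes and the number of triples ($r$-fast type, level-$r$ pattern, shape) are at most
$$\exp\big((\ln\ln K_r)^{O(1)}\big)\le\sqrt{L_{r-1}}. \tag{11}$$

**LP relaxation.** Each class $\alpha$ has nonnegative variables $z_\alpha$, $x_\alpha$, and $(u_{\alpha k})_k$. For each level-$s$ pattern $\pi$ of the class, we impose
$$x_\alpha\in z_\alpha P_\pi,\qquad u_{\alpha k}\ge z_\alpha\big(p_0^\pi(\hat t_k)-1/K_s\big)+\sum_jx_{\alpha j}p_j^\pi(\hat t_k)\quad\text{for every }k. \tag{12}$$
There is also a dump vector $x_D\ge0$, supported on jobs with $\nu_j\le\varepsilon$. We keep the heavy-machine variables and constraints (7)–(9), adding $x_{Dj}$ to the left side of (7). We replace (10) by
$$\sum_\alpha u_{\alpha k}\le(1+A\varepsilon)G_k\ \ \forall k,\qquad\sum_{\alpha\text{ of level }r}z_\alpha\le2L_r^9\ \ \forall r,\qquad\sum_j\nu_jx_{Dj}\le\varepsilon.$$
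Finally, for each 1-fast type and each level-1 pattern, we guess an integer in $[0,m]$. We require the total of $z_\alpha$ over the classes with that type and that pattern to equal this integer. There are only constantly many such integers.

▷ **Claim 6.2.** The LP is feasible for the correct guesses.

**Proof.** For $r\ge1$, dump the jobs of every level-$r$ machine that is not $r$-fast. Its expected load is at most 1, so its jobs have total $\nu$-value at most $1/K_r$. These values sum to at most $\sum_r2/L_r\le\varepsilon$.

Every other light machine $i$ contributes to a class of its own level, formed from the patterns for $S_i$ described above. It adds 1 to $z_\alpha$, the indicator vector of $S_i$ to $x_\alpha$, and $(1+A\varepsilon)h_i(\hat t_k)$ to $u_{\alpha k}$. ◁

▶ **Algorithm 1.**

**P1.** Solve the LP, and discard the guess if it is infeasible.

**P2.** For $r=R,\dots,1$, process every level-$r$ class with $z_\alpha>0$. Open $\lfloor z_\alpha\rfloor$ machines, each with the level-$r$ pattern of the class and the vector $x_\alpha/z_\alpha$. For $r\ge2$, handle the unused fraction of $(z_\alpha,x_\alpha,u_\alpha)$ as follows.

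- If the type is $(r-1)$-fast, add it to the class obtained by deleting the level-$r$ pattern.
- Otherwise, add its job vector to $x_D$.

**P3.** Give each opened or heavy machine a soft node for its small jobs, as before. Make all shape nodes hard, sharing them among opened machines with the same type, level, and pattern. Make the dump a soft node with the single function $\sum_j\nu_jx_{Dj}$. Define the $g_k$ as before, with coefficient zero on the dump. Apply Lemma 5.5, and distribute the large jobs according to the patterns. All nodes keep their surplus jobs.

**Analysis.**

▶ **Lemma 6.3.** *Step P2 uses only available machines, and leaves every job fully assigned among opened machines, heavy machines, and the dump. The opened machines have total price at most $(1+O(\varepsilon))G_k$ at $\hat t_k$. The dump has $\nu$-value at most $2\varepsilon$, and is supported on jobs with $\nu_j\le\varepsilon$.*

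**Proof.** Constraints (12) define a convex cone, which only grows when a pattern is deleted. So they hold throughout P2.

No mass of a 1-fast type is dumped in P2. At level 1, each $z_\alpha$ is therefore a guessed integer minus a number of machines already opened, and no fraction remains. Constraint (8) ensures that enough machines exist.

By (11), the weight entering level $r$ from above is at most $\sqrt{L_r}$. So at most $3L_r^9$ machines are opened at level $r$. By (12), the total price exceeds the LP value of $\sum_\alpha u_{\alpha k}$ by at most $\sum_r3L_r^9/K_r\le\varepsilon^2\le\varepsilon G_k$.

The mean constraint and (6) show that a vector in a pattern polytope has untruncated expected load at most 2. The same holds for each job in its support. A fraction dumped at level $r$ has weight below 1 and speed below $1/K_{r-1}$. So its $\nu$-value, and each $\nu_j$ in its support, is at most $2/K_{r-1}$. By (11), the total added to the dump is at most $\sum_r2\sqrt{L_{r-1}}/K_{r-1}\le\varepsilon$. ◀

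▶ **Lemma 6.4.** *Step P3 increases $g_k$ by at most $2\varepsilon G_k$ for $k\ge1$, and $g_0$ by at most $2\varepsilon$.*

**Proof.** Claim 5.6 holds with the same proof, so it remains to bound two edges per hard node. Consider an edge at level $r\ge1$, and let $k\ge1$.

If $t_k\ge\theta_{r-1}$, its coefficient is at most $3\eta_{r-1}$ by (6). Otherwise, its coefficient is at most 1 and $G_k\ge\varepsilon H(t_k)\ge\varepsilon L_{r-1}$. In both cases the coefficient is at most $G_k/(\varepsilon L_{r-1})$. By (11), these edges contribute at most
$$\sum_{r\ge1}2\sqrt{L_{r-1}}\cdot\frac{G_k}{\varepsilon L_{r-1}}\le\frac{4G_k}{\varepsilon\sqrt L}\le\varepsilon G_k.$$
For $g_0$, they contribute at most $\sum_r6\sqrt{L_{r-1}}\,\eta_{r-1}\le\varepsilon$. ◀

**Proof of Theorem 6.1.** Shape nodes keep their totals, so all large jobs fit into their patterns. As in Section 5, every opened or heavy machine nearly satisfies its system. Theorem 3.1(a), constraint (9), and Lemmas 6.3 and 6.4 give the hypotheses of Lemma 5.4 for the jobs that are not dumped.

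The dump has at most four surplus jobs, so it adds at most $2\varepsilon+4\varepsilon$ to the cost. The total is $(1+O(\varepsilon))\mathsf{OPT}$. Since $K_R\le\max\{L,m\}^{20}$, the number of guesses and the size of each LP are polynomial for fixed $\varepsilon$ and $q$. ◀
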